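# A Necessary and Sufficient Noise Condition for Stochastic Approximation with a Restoring Force that Fades at Infinity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Robbins–Monro algorithm is studied along a fixed noise sequence, with positive gains that tend to zero and have infinite sum. The functions considered have a prescribed growth, at most linear, and a restoring force that may decay at infinity at any prescribed rate. In a Hilbert space of dimension at least two, the algorithm converges for every function in such a class and every initial point if and only if the noise satisfies the Kushner–Clark condition and contains no "ladder," a chain of intervals on which it can carry the iterates to infinity. The theorem of Kulkarni and Horn is the case of bounded functions with a nondecaying force. Closed forms are obtained for a range of power laws and for the Blum–Gladyshev class. A different criterion is proved in dimension one.**

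## I. INTRODUCTION

Many recursive procedures in estimation, optimization, and learning seek a zero of a function from noisy evaluations. Their prototype is the algorithm of Robbins and Monro [12],

$$x_{n+1}=x_n-a_n(f(x_n)+e_n). \tag{1}$$

Here $f$ maps a real Hilbert space $\mathbb H$ to itself, $x^*$ is the point sought, and $e_n\in\mathbb H$ is the noise. Throughout, $a_n>0$, $a_n\to0$, and $\sum a_n=\infty$. For an interval of integers $I=[m,n)$ we write $\tau(I)=\sum_{i\in I}a_i$.

The recursion can be analyzed under a probabilistic model for the noise, or one noise sequence at a time [8]–[10]. The second approach applies to any model whose sample paths pass a deterministic test. The usual test is the following.

*Definition 1 (Kushner–Clark Condition):* The noise satisfies (KC) if, for every $T>0$,

$$\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{n\in I}a_ne_n\Big| : I\subset[m,\infty)\text{ an interval},\ \tau(I)\le T\Big\}=0 .$$

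Wang, Chong, and Kulkarni [13] proved that (KC) is equivalent to the interval condition of [7], and also to the existence of a decomposition

$$a_ne_n=v_{n+1}-v_n+a_n\xi_n,\qquad v_n\to0,\quad \xi_n\to0. \tag{2}$$

After work of Clark [4] for $a_n=1/n$, Kulkarni and Horn [7] showed that (KC) is necessary and sufficient for convergence over the class of bounded functions whose *restoring force* $\langle f(x),x-x^*\rangle/|x-x^*|$ has a positive lower bound outside each neighborhood of $x^*$. This bound must hold all the way to infinity. It excludes, for example, the Cauchy location score $x/(1+|x|^2)$.

Later stability results for (1), such as [2], [6], and [11], rely on a drift that grows linearly with the distance. Expanding truncations [3] need little at infinity, but they alter the algorithm. The theorems of Blum [1] and Gladyshev [5] do allow the force to fade. They give almost sure convergence for one function at a time, and do not identify the admissible noise sequences.

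We determine these sequences for every rate of decay of the force, every growth rate up to linear, and general gains. Both hypotheses on $f$ in [7] are thereby relaxed, and the iterates are not assumed bounded. Once the force is allowed to tend to zero, (KC) no longer suffices, and we identify exactly what must be added. The main work is the necessity proof, which constructs a smooth function that steers the iterates so that the noise pushes them outward. We know of no earlier necessary and sufficient noise condition for classes with a prescribed decay of the force.

## II. THE LADDER CONDITION AND MAIN RESULT

We first describe the condition informally, borrowing from [7] the picture of an adversary with active and rest intervals. Under (KC), a trajectory that keeps returning to a bounded set converges. The adversary must therefore drive it to infinity.

Suppose that at distance $r$ from $x^*$ the function has size at most $G(r)$ and restoring force at least $h(r)$. The tangential part of $f$ can turn the iterate about $x^*$ at rate $G(r)/r$, into a position where the noise pushes outward. Noise that oscillates faster than this can be exploited only in part, and a low-pass filter measures the usable amount. A tangential step of length $a_nG(r)$ also increases the distance by an amount of order $a_n^2G(r)^2/r$. Against these effects, the restoring force needs a time of order $r/h(r)$ to halve the distance. If the adversary collects an outward displacement of order $r$ within that time, it can hold its level or climb. Otherwise it drops a level.

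To make this precise, a *growth profile* is a nondecreasing $G:[0,\infty)\to[1,\infty)$ with $G(1)=1$ and $G(r)/r$ nonincreasing. Thus $G(sr)\le sG(r)$ for $s\ge1$, and

$$\lambda(r):=G(r)/r\in[1/r,1]\qquad(r\ge1).$$

A *force profile* is any nonincreasing $h:[0,\infty)\to(0,1]$.

Fix $n_0$ such that $a_n\le1$ for $n\ge n_0$. From now on all intervals lie in $[n_0,\infty)$. For $0<\lambda\le1$, define the filtered noise by

$$z^\lambda_{n_0}=0,\qquad z^\lambda_{n+1}=(1-\lambda a_n)z^\lambda_n+\lambda a_ne_n. \tag{3}$$

For $\lambda=1$ this is the weighted average of the noise used in [9], [10], and [14]. For $r\ge1$, put

$$\Gamma_r(I)=\sum_{n\in I}a_n\Big(|z_n^{\lambda(r)}|+a_n\frac{G(r)^2}{r}\Big).$$

*Definition 2 (Ladder):* A $(G,h)$-ladder consists of adjacent intervals $I_k=[n_k,n_{k+1})$ and levels $r_k\in\{1,2,4,\dots\}$, $k\ge1$, with $r_k\to\infty$, such that for some $\Lambda\ge1$ and every $k$:

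L1) $\dfrac{r_k}{\Lambda G(r_k)}\le\tau(I_k)\le\dfrac{\Lambda r_k}{h(\Lambda r_k)}$;

L2) either $r_{k+1}=r_k/2$ (a *rest step*), or $r_{k+1}\in\{r_k,2r_k\}$ and $\Gamma_{r_k}(I_k)\ge r_k/\Lambda$ (an *active step*).

The definition involves only the gains, the noise, and the two profiles. A ladder has infinitely many active steps, and it remains a ladder when finitely many initial steps are discarded.

*Theorem 1:* Let $a_n>0$, $a_n\to0$, $\sum a_n=\infty$, and let $G$ and $h$ be growth and force profiles. Let $\mathcal F(G,h)$ be the family of functions $f:\mathbb H\to\mathbb H$ that satisfy, for some $\kappa\ge1$:

A) $|f(x)|\le\kappa G(|x-x^*|)$ for all $x$;

B) for each $\delta>0$ there is $c_\delta>0$ such that $|x-x^*|\ge\delta$ implies
$$\langle f(x),x-x^*\rangle\ge c_\delta\,h(\kappa|x-x^*|)\,|x-x^*|.$$

Let $x_n$ be generated by (1). Then the following hold.

a) Suppose $\dim\mathbb H\ge2$. Then $x_n\to x^*$ for every $f\in\mathcal F(G,h)$ and every $x_1$ iff the noise satisfies (KC) and has no $(G,h)$-ladder.

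b) Suppose (KC) holds. For each $f\in\mathcal F(G,h)$ and each $x_1$, either $x_n\to x^*$ or $|x_n|\to\infty$. If $\dim\mathbb H\ge2$ and there is a ladder, the second alternative occurs for some $C^\infty$ function $f\in\mathcal F(G,h)$ and some $x_1$.

c) Suppose there is no ladder. For any $f\in\mathcal F(G,h)$ that is continuous at $x^*$ and any $x_1$, $x_n\to x^*$ iff (KC) holds.

Two remarks relate this to [7]. Both use the fact, proved in Lemma 1, that under (KC)

$$\varepsilon_m:=\sup\{a_n+|z_n^\lambda|:n\ge m,\ 0<\lambda\le1\}\to0 .$$

First, $\mathcal F(1,1)$ is the class of [7]. For this class an active step gives $r_k/\Lambda\le\varepsilon_{n_k}\tau(I_k)\le\varepsilon_{n_k}\Lambda r_k$, which under (KC) is impossible for large $k$. So (KC) excludes ladders, and the characterization in [7] is recovered.

Second, if $h(r)\to0$, then for any gains and any $G$ some noise satisfies (KC) and has a ladder. Take $r_k=2^k$ and adjacent intervals with $r_k\le h(r_k)\tau(I_k)\le2r_k$. On $I_k$ let $e_n$ be $h(r_k)$ times a fixed unit vector. Then $e_n\to0$, so (KC) holds. Summing (3) over $I_k$ gives

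$$r_k\le\Big|\sum_{n\in I_k}a_ne_n\Big|\le\Gamma_{r_k}(I_k)+2\varepsilon_{n_k}r_k,$$

so all late steps are active.

The ladder condition often has a closed form. The next three results are proved in the Appendix.

*Corollary 1 (Power Laws):* Let $\dim\mathbb H\ge2$, $G(r)=\max(1,r)^q$, and $h(r)=\max(1,r)^{-p}$, where $0\le q\le1$ and $p\ge1-q$. Put $R_n=\tau([n_0,n))^{1/(1+p)}$. If $q<1$, convergence holds for every $f\in\mathcal F(G,h)$ and every $x_1$ iff (KC) holds and

$$\liminf_{n\to\infty}\ \Gamma_{R_n}([n_0,n))/R_n=0 .$$

If $q=1$ and $\sum a_n^2<\infty$, the same is true with $\sum_{n_0\le i<n}a_i|z_i^1|$ in place of $\Gamma_{R_n}([n_0,n))$.

Let $\mathcal F(G)$ be the union of the classes $\mathcal F(G,h)$ over all $h$. It consists of the functions that satisfy A) and the Blum–Gladyshev condition

$$\inf_{\delta\le|x-x^*|\le1/\delta}\langle f(x),x-x^*\rangle>0\qquad(0<\delta<1).$$

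*Corollary 2 (Unspecified Decay):* Let $\dim\mathbb H\ge2$ and let $G$ be any growth profile. Convergence holds for every $f\in\mathcal F(G)$ and every $x_1$ iff (KC) holds and

$$\sum_n\big(a_n|z_n^1|+a_n^2\big)<\infty. \tag{4}$$

For example, take independent standard Gaussian noise in $\mathbb R^d$, $d\ge2$, and $a_n=n^{-\gamma}$ with $1/2<\gamma\le1$. The Appendix shows that (4) holds almost surely if $\gamma>2/3$ and fails almost surely otherwise. By Gladyshev's theorem [5], each fixed measurable $f\in\mathcal F(G)$ gives almost sure convergence for all these $\gamma$. Yet for $\gamma\le2/3$, almost every noise sequence sends the iterates of some smooth bounded $f\in\mathcal F(G)$ to infinity. In that range, no test on the noise sequence alone can yield Gladyshev's theorem.

On the line the iterate cannot be turned, and the criterion changes.

*Proposition 1 (Dimension One):* Let $\mathbb H=\mathbb R$ and $S_n=\sum_{i<n}a_ie_i$. Convergence holds for every $f\in\mathcal F(G,h)$ and every $x_1$ iff (KC) holds and there is no $\Lambda\ge1$ for which

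$$|S_n|\to\infty\quad\text{and}\quad\sum_{i<n}a_ih(\Lambda|S_i|)=O(|S_n|). \tag{5}$$

## III. PROOF OF THE MAIN RESULT

We take $x^*=0$. Lemmas 1–3 show that a failure of convergence under (KC) produces a ladder. Lemmas 4 and 5 provide the converse construction. The proof of Theorem 1 is then assembled from them.

The first lemma controls all the filters at once. For $\lambda=1$ it is known; see [14].

*Lemma 1 (Filtered Noise):* Under (KC), $\varepsilon_{n_0}<\infty$ and $\varepsilon_m\to0$.

*Proof:* By (2) and (3), $w_n=z_n^\lambda-\lambda v_n$ satisfies $w_{n+1}=(1-\lambda a_n)w_n+\lambda a_n(\xi_n-\lambda v_n)$. Also $|w_m|\le\lambda C_m$, where $C_m=|v_m|+\sum_{i<m}a_i|e_i|$. Hence, for $n>m$ and $t=\tau([m,n))$,

$$|z_n^\lambda|\le|v_n|+C_m\lambda e^{-\lambda t}+\sup_{i\ge m}(|\xi_i|+|v_i|).$$

We have $\lambda e^{-\lambda t}\le\min(1,1/t)$ for all $\lambda\in(0,1]$. Let $n\to\infty$ and then $m\to\infty$. □

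We subtract the filtered noise from the dynamics, a standard device when $\lambda=1$. For fixed $\lambda$, write $z_n=z_n^\lambda$, $u_n=u_n^\lambda=z_n^\lambda/\lambda$, and $y_n=x_n+u_n$. Then

$$y_{n+1}=y_n-a_n(f(x_n)+z_n). \tag{6}$$

For $y\ne0$ we have $|y+d|\le|y|+\langle y,d\rangle/|y|+|d|^2/(2|y|)$. So, when $y_n\neq0$,

$$\frac{|y_{n+1}|-|y_n|}{a_n}\le-\frac{\langle f(x_n),x_n\rangle}{|y_n|}+\frac{|f(x_n)||u_n|}{|y_n|}+|z_n|+\frac{a_n|f(x_n)+z_n|^2}{2|y_n|}. \tag{7}$$

The second lemma is a version of the familiar fact that recurrence implies convergence (compare [8]).

*Lemma 2 (Capture):* Assume (KC) and $f\in\mathcal F(G,h)$. If $\liminf|x_n|<\infty$, then $x_n\to0$.

*Proof:* Take $\lambda=1$, so that $y_n-x_n\to0$. Fix $\delta>0$ and $M>\max(2\delta,\liminf|x_n|)$. By A), B), and (7), there is $c>0$ such that, for all large $n$, $\delta\le|y_n|\le M$ implies $|y_{n+1}|\le|y_n|-ca_n$. By (6), for all large $n$, $|y_n|<\delta$ implies $|y_{n+1}|\le2\delta$.

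There are arbitrarily large $n$ with $|y_n|\le M$. From such an index, $|y_n|$ decreases until it is below $\delta$, because $\sum a_n=\infty$. Afterwards it never exceeds $2\delta$. Since $\delta$ is arbitrary, $x_n\to0$. □

The third lemma reads a ladder off an escaping trajectory, by recording its passages between dyadic shells.

*Lemma 3 (Escape):* Assume (KC) and $f\in\mathcal F(G,h)$. If $|x_n|\to\infty$, there is a $(G,h)$-ladder.

*Proof:* By (2), $a_ne_n\to0$. With A), this gives $|x_{n+1}-x_n|=o(|x_n|)$. Choose $n_1$ such that $\varepsilon_{n_1}\le1/100$, and such that $|x_n|\ge4$ and $3/4\le|x_{n+1}|/|x_n|\le4/3$ for $n\ge n_1$. Put $c=\min(c_1,1)/6$, with $c_1$ from B).

Given $n_k$, let $r_k$ be the power of two with $r_k/\sqrt2\le|x_{n_k}|<\sqrt2\,r_k$. Let $n_{k+1}$ be the first $n>n_k$ at which

$$|x_n|\notin(r_k/2,2r_k)\quad\text{(exit)}\qquad\text{or}\qquad\tau([n_k,n))\ge\frac{2r_k}{c\,h(2\kappa r_k)}\quad\text{(time-out)}.$$

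Then $r_k\to\infty$. Also $3r_k/8<|x_{n_{k+1}}|<8r_k/3$, so $r_{k+1}\in\{r_k/2,r_k,2r_k\}$.

Fix $k$ and take $r=r_k$, $\lambda=\lambda(r)$. For $n\ge n_k$ we have $|u_n|\le r/100$. For $n\in I_k$ we have $r/4\le|y_n|\le3r$, $|f(x_n)|\le2\kappa G(r)$, and $|f(x_n)+z_n|\le3\kappa G(r)$. The right side of (7) is therefore at most

$$-c\,h(2\kappa r)+(8\kappa+1)|z_n|+18\kappa^2a_nG(r)^2/r .$$

Multiplying by $a_n$ and summing over $I_k$ yields

$$|x_{n_{k+1}}|-|x_{n_k}|-r/50+c\,h(2\kappa r)\tau(I_k)\le18\kappa^2\,\Gamma_r(I_k).$$

After a downward exit, $r_{k+1}=r/2$. After an upward exit or a time-out, the left side is at least $(2-\sqrt2-1/50)r\ge r/2$. Thus L2) holds with $\Lambda=\max(36\kappa^2,3/c)$.

Since $a_n\le1$, we have $\tau(I_k)\le3r/(c\,h(2\kappa r))\le\Lambda r/h(\Lambda r)$. After a time-out, $\tau(I_k)\ge r$. After an exit, $|x_n|$ has changed by at least $r/5$, so (6) gives $3\kappa G(r)\tau(I_k)\ge r/5-r/50\ge r/6$. Thus L1) holds as well. □

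The fourth lemma is the core of the converse. In rescaled variables, it carries out one step of a ladder with a bounded control that always exerts a restoring force.

*Lemma 4 (Steering):* Let $\dim\mathbb H\ge2$, $\Lambda\ge1$, and $L=10\sqrt\Lambda$. There is $\zeta\in(0,1/100]$, depending only on $\Lambda$, with the following property. On an interval $I=[m,m')$, let $0<b_n\le\zeta$ and $|U_n|\le\zeta$, with $B:=\sum_Ib_n\ge1/\Lambda$. Put

$$\mu_n=b_n|U_n|+L^2b_n^2,\qquad\mu(J)=\sum_{n\in J}\mu_n .$$

Let $\rho^*\in\{1/2,1,2\}$, and assume that $\rho^*=1/2$ or $\mu(I)\ge100$. Then for each $Y_m$ with $1/2\le|Y_m|\le2$, there are vectors $F_n$ such that the solution of $Y_{n+1}=Y_n-b_n(F_n+U_n)$ satisfies

$$|F_n|\le2\Lambda+2L+1,\qquad\langle F_n,Y_n-U_n\rangle\ge\frac1{80B},\qquad0.3\le|Y_n|\le2\qquad(n\in I),$$

and $\rho^*-0.2\le|Y_{m'}|\le\rho^*$.

*Proof:* We construct $Y_n=\rho_n\theta_n$ with $|\theta_n|=1$, choosing the directions first. Every smallness requirement on $\zeta$ below depends only on $\Lambda$. Call a path of unit vectors *admissible* if $|\theta_{n+1}-\theta_n|\le Lb_n$. For such a path put

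$$\ell_n(\theta)=\langle\theta_{n+1}-(1+b_n)\theta_n,U_n\rangle,\qquad g_n=\ell_n(\theta)+\tfrac18|\theta_{n+1}-\theta_n|^2 .$$

Then $|g_n|\le2L\mu_n$ and $\mu_n\le2L^2\zeta b_n$. Note that $\ell_n$ is linear in the path. Fix orthonormal vectors $E$ and $E'$.

*Step 1 (Directions on a subinterval):* We claim that on any interval $P\subset I$, some admissible path has $\sum_Pg_n\ge\mu(P)/36$.

Let $N_n=U_n/|U_n|$, with $N_n=0$ if $U_n=0$. Solve the adjoint equation

$$\varphi_{n+1}-(1+b_n)\varphi_n=b_nN_n$$

backward from the value $0$ at the right end of $P$. By induction $|\varphi_n|\le1$, so $|\varphi_{n+1}-\varphi_n|\le2b_n$. Moreover $\ell_n(\varphi)=b_n|U_n|$. Put $\psi'_n=\langle\varphi_n,E\rangle E/2$ and $\psi_n=\varphi_n/2-\psi_n'$. Both have norm at most $1/2$ and steps of length at most $b_n$. The four paths

$$\psi_n\pm\sqrt{1-|\psi_n|^2}\,E,\qquad\psi'_n\pm\sqrt{1-|\psi'_n|^2}\,E'$$

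consist of unit vectors, have steps of length at most $2b_n$, and have average $\varphi/4$. By linearity, one of them has $\sum_Pg_n\ge\frac14\sum_Pb_n|U_n|$.

Next, let $s_n=L\sum_{m\le i<n}b_i$. If $L\zeta\le1$, the two paths $\pm(E\cos s_n+E'\sin s_n)$ have steps of length between $Lb_n/2$ and $Lb_n$. One of them has $\sum_P\ell_n\ge0$, and hence $\sum_Pg_n\ge\frac1{32}\sum_PL^2b_n^2$. The larger of the two lower bounds is at least $\mu(P)/36$, which proves the claim.

Now suppose the initial direction is prescribed. Let $P_0$ be the shortest initial part of $P$ on which the $b_n$ sum to at least $\pi$, or $P_0=P$ if there is none. Use the claim on $P\setminus P_0$, and use $P_0$ to reach the required starting direction along a great circle. If $P_0=P$, keep the direction constant. Since $\mu(P_0)\le10L^2\zeta$, the resulting admissible path has

$$\sum_Pg_n\ge\mu(P)/36-30L^3\zeta. \tag{8}$$

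*Step 2 (Directions on $I$):* Put $\delta=1/(130L)$. For small $\zeta$ each $\mu_n\le\delta$. We can then cut $I$ into consecutive pieces with $\mu(P)\le2\delta$, all but the last having $\mu(P)\ge\delta$. Starting from $\theta_m=Y_m/|Y_m|$, apply (8) to the pieces in turn.

Let $\tilde g_n=g_n-10\zeta|g_n|$. For small $\zeta$ we have $|\tilde g_n|\le3L\mu_n$, and every piece with $\mu(P)\ge\delta$ satisfies

$$\sum_P\tilde g_n\ge(1/36-20L\zeta)\mu(P)-30L^3\zeta\ge\mu(P)/50 .$$

Any interval $J\subset I$ consists of such pieces and at most two fragments, each of $\mu$-mass at most $2\delta$. Hence

$$\sum_J\tilde g_n\ge(\mu(J)-4\delta)/50-12L\delta\ge\mu(J)/50-0.1.$$

With $\eta=1/(80B)$ and $d_n=\tilde g_n-8\eta b_n$, we obtain

$$\sum_Jd_n\ge\mu(J)/50-0.2\qquad\text{for every interval }J\subset I. \tag{9}$$

*Step 3 (Radii):* Let the radius follow the increments $d_n$, reflected at a descending ceiling:

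$$\bar\rho_n=\max\Big(\rho^*,\,2-2\Lambda\sum_{m\le i<n}b_i\Big),\qquad\rho_m=|Y_m|,\qquad\rho_{n+1}=\min(\rho_n+d_n,\bar\rho_{n+1}).$$

Each $\rho_n$ equals either $\rho_m+\sum_{[m,n)}d_i$ or $\bar\rho_j+\sum_{[j,n)}d_i$ for some $j\le n$. By (9), $0.3\le\rho_n\le2$. Since $B\ge1/\Lambda$, we have $\bar\rho_{m'}=\rho^*$, and therefore

$$\rho^*\ge\rho_{m'}\ge\min\big(0.3+\mu(I)/50,\ \rho^*-0.2\big)=\rho^*-0.2 .$$

Also $|d_n|\le(6L^3\zeta+\Lambda/10)b_n\le2\Lambda b_n$ for small $\zeta$. As $\rho_n\le\bar\rho_n$, it follows that $|\rho_{n+1}-\rho_n|\le2\Lambda b_n$.

*Step 4 (The control):* Put $Y_n=\rho_n\theta_n$ and $F_n=(Y_n-Y_{n+1})/b_n-U_n$. The identity

$$Y_{n+1}-Y_n=(\rho_{n+1}-\rho_n)\theta_{n+1}+\rho_n(\theta_{n+1}-\theta_n)$$

gives the bound on $|F_n|$. With $\omega_n=\langle\theta_{n+1},\theta_n-U_n/\rho_n\rangle$, it also gives

$$\frac{b_n}{\rho_n}\langle F_n,Y_n-U_n\rangle=-(\rho_{n+1}-\rho_n)\omega_n+\frac{\rho_n}2|\theta_{n+1}-\theta_n|^2+\ell_n(\theta)+\frac{b_n|U_n|^2}{\rho_n}.$$

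For small $\zeta$, $|\omega_n-1|\le L^2\zeta^2/2+\zeta/0.3\le5\zeta\le1/2$. Since $\rho_{n+1}-\rho_n\le d_n$ and $\rho_n/2\ge1/8$, the right side is at least

$$g_n-\omega_nd_n=(1-\omega_n)g_n+\omega_n(10\zeta|g_n|+8\eta b_n)\ge4\eta b_n .$$

Thus $\langle F_n,Y_n-U_n\rangle\ge4\rho_n\eta\ge\eta$. □

The control just constructed depends on time. The last lemma, valid in every dimension, converts it into a smooth function of the state. It uses the function $f_0(x)=x/\sqrt{1+|x|^2}$, which belongs to every class $\mathcal F(G,h)$.

*Lemma 5 (Interpolation):* Let $\kappa\ge1\ge c>0$. Suppose that vectors $x_n\ne0$ and $f_n$, $n\ge N$, satisfy $x_{n+1}=x_n-a_n(f_n+e_n)$, $|x_n|\to\infty$, and

$$|f_n|\le\kappa G(|x_n|),\qquad\langle f_n,x_n\rangle\ge c\,h(\kappa|x_n|)|x_n|. \tag{10}$$

Then for some $C^\infty$ function $f\in\mathcal F(G,h)$, some trajectory of (1) tends to infinity in norm.

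*Proof:* Extend the sequences backward to $n=1$ as follows. Write $x_{n+1}+a_ne_n=sv$ with $s\ge0$ and $|v|=1$, and put $x_n=(s+a_n)v$, $f_n=v$. The recursion and (10) then hold for all $n$.

Choose $0<\delta_n<\min(1,|x_n|/2)$ so small that $|x-x_n|<\delta_n$ and $|v-f_n|<\delta_n$ imply

$$|v|\le3\kappa G(|x|),\qquad\langle v,x\rangle\ge\tfrac c2\,h(2\kappa|x|)|x|. \tag{11}$$

This is possible because $\langle v,x\rangle/|x|$ is continuous and $2|x|\ge|x_n|$. Choose pairwise distinct points $x_n'$ with $|x_n'-x_n|<\delta_n$, so close to the $x_n$ that $f_n':=(x_n'-x_{n+1}')/a_n-e_n$ satisfies $|f_n'-f_n|<\delta_n$.

A bounded set contains only finitely many $x'_n$. Hence there is a locally finite family of disjoint closed balls, the $n$th centered at $x_n'$ and contained in $\{|x-x_n|<\delta_n\}$. Let $\chi_n$ be a smooth function of $|x-x_n'|^2$ with values in $[0,1]$, supported in the $n$th ball, with $\chi_n(x_n')=1$. Put

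$$f=\Big(1-\sum_n\chi_n\Big)f_0+\sum_n\chi_nf_n' .$$

This function is $C^\infty$. Each value $f(x)$ is a convex combination of $f_0(x)$ and at most one vector satisfying (11), so $f\in\mathcal F(G,h)$. Since $f(x_n')=f_n'$, the sequence $x_n'$ solves (1). □

*Proof of Theorem 1: Part b):* The dichotomy is Lemma 2. Suppose now that $\dim\mathbb H\ge2$ and that there is a ladder with constant $\Lambda$. Take $L$ and $\zeta$ from Lemma 4, and put $\sigma=L^{-2}$. Discard initial steps so that $\varepsilon_{n_1}\le\sigma\zeta$. We construct $x_n$ and $f_n$ on the intervals $I_k$ in turn, maintaining

$$0.55\le|x_{n_k}|/(\sigma r_k)\le1.05. \tag{12}$$

Start with any $x_{n_1}$ of norm $\sigma r_1$. Given $x_{n_k}$, put $r=r_k$, $\lambda=\lambda(r)$, and

$$b_n=\lambda a_n,\qquad U_n=\frac{u_n^\lambda}{\sigma r},\qquad Y_{n_k}=\frac{x_{n_k}}{\sigma r}+U_{n_k},\qquad\rho^*=\frac{r_{k+1}}{r}.$$

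Then $b_n\le\zeta$ and $|U_n|=|z_n^\lambda|/(\sigma G(r))\le\zeta$ for all $n\ge n_k$. By (12), $1/2\le|Y_{n_k}|\le2$. Condition L1) gives $1/\Lambda\le B\le\Lambda G(r)/h(\Lambda r)$. Finally, $\mu(I_k)=L^2\Gamma_r(I_k)/r$, which is at least $100$ on an active step. So Lemma 4 applies on $I_k$. Define

$$x_n=\sigma r(Y_n-U_n)\quad(n_k\le n\le n_{k+1}),\qquad f_n=\sigma G(r)F_n\quad(n\in I_k).$$

By (3), $x_{n+1}=x_n-a_n(f_n+e_n)$. The ratio $|x_{n_{k+1}}|/(\sigma r)$ lies in $[\rho^*-0.21,\rho^*+0.01]$, which gives (12) for $k+1$.

On $I_k$ we have $\sigma r/4\le|x_n|\le3\sigma r$, so $|x_n|\to\infty$. The same bounds give $|f_n|\le4(2\Lambda+2L+1)G(|x_n|)$ and

$$\langle f_n,x_n\rangle\ge\frac{\sigma^2rG(r)}{80B}\ge\frac{\sigma^2r\,h(\Lambda r)}{80\Lambda}\ge\frac{\sigma}{240\Lambda}\,h\Big(\frac{4\Lambda}\sigma|x_n|\Big)|x_n| .$$

Thus (10) holds with constants independent of $k$, and Lemma 5 supplies the required function.

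*Part c):* ($\Leftarrow$) By Lemma 3, $|x_n|$ does not tend to infinity. By Lemma 2, $x_n\to0$. Continuity is not used here.

($\Rightarrow$) We use the argument of [7], which does not involve ladders. By B), $\langle f(tv),v\rangle>0$ for all $t>0$ and $v\ne0$, so continuity forces $f(0)=0$. If $x_n\to0$, then (2) holds with $v_n=-x_n$ and $\xi_n=-f(x_n)$.

*Part a):* ($\Leftarrow$) This follows from Lemmas 2 and 3, as above.

($\Rightarrow$) Convergence for the continuous function $f_0$ implies (KC), as just shown. Part b) then rules out a ladder. □

## IV. CONCLUSIONS

The Kushner–Clark condition governs the algorithm on bounded sets. When the restoring force fades, a second condition is needed to prevent escape to infinity. For the classes $\mathcal F(G,h)$ in dimension at least two, that condition is exactly the absence of a ladder. In dimension one it is the failure of (5).

The necessity of the ladder condition concerns the whole class. The function constructed depends on the noise sequence, and although it is smooth, it need not be globally Lipschitz. We have not determined the exact condition for the Lipschitz or monotone members of the class. For power laws with $p+q<1$, Theorem 1 applies, but we have no general closed form like that of Corollary 1.

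## APPENDIX

Here we prove the corollaries, the Gaussian example, and Proposition 1. In the corollaries and the proposition (KC) is necessary, because $f_0$ belongs to each class. We therefore assume it in their proofs.

*Comparison of filters:* Put $A_\lambda(I)=\sum_Ia_n|z_n^\lambda|$. For $\lambda,\nu\in(0,1]$, the difference $w_n=u_n^\lambda-u_n^\nu$ satisfies $w_{n+1}=(1-\lambda a_n)w_n+(\nu-\lambda)a_nu_n^\nu$. Hence

$$\lambda a_n|w_n|\le|w_n|-|w_{n+1}|+|\nu-\lambda|a_n|u_n^\nu|.$$

Summing over $I=[m,n)$ gives

$$A_\lambda(I)\le|u_m^\lambda|+|u_m^\nu|+\frac{\lambda+|\lambda-\nu|}\nu A_\nu(I). \tag{13}$$

On intervals starting at $n_0$ the boundary terms vanish, and so

$$A_\nu\le A_\lambda\le2(\lambda/\nu)A_\nu\qquad(\nu\le\lambda). \tag{14}$$

Now let $\nu\le\lambda$, and let $I=[m,n)$ have $\tau(I)\ge1/(\Lambda\lambda)$. Its shortest initial part $I'$ with $\tau(I')\ge1/(\Lambda\lambda)$ has $\tau(I')\le2/\lambda$. By averaging, some $j\in I'$ has $|u_j^\nu|\le\Lambda(\lambda/\nu)A_\nu(I)$. Bound $A_\lambda(I')$ by $2\varepsilon_m/\lambda$ and apply (13) on $[j,n)$. This gives

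$$A_\lambda(I)\le3\varepsilon_m/\lambda+(\Lambda+2)(\lambda/\nu)A_\nu(I). \tag{15}$$

*Proof of Corollary 1:* First let $q<1$, and write $\Gamma_r(n)$ for $\Gamma_r([n_0,n))$. We show that a ladder exists iff $\liminf\Gamma_{R_n}(n)/R_n>0$. The letter $c$ denotes positive constants independent of $n$, $j$, and $R$.

($\Rightarrow$) Discard initial steps of the ladder so that $3\varepsilon_{n_1}\le1/(2\Lambda)$. For $1\le r\le R$ we have $\lambda(r)/\lambda(R)=(R/r)^{1-q}$ and $r^{2q-1}\le(R/r)^{1-q}R^{2q-1}$. By (15) and $p\ge1-q$, each active step with $r_j\le R$ satisfies

$$\Gamma_R(I_j)\ge c\,r_j(r_j/R)^{1-q}\ge c\,r_j^{1+p}/R^p. \tag{16}$$

Let $n\in I_k$ be large and put $R=R_n$. Let $W$ be the sum of $r_j^{1+p}$ over the active steps $j<k$ with $r_j\le R$. By (16), it suffices to show that $W\ge cR^{1+p}$.

If $r_j>R$ for some $j\le k$, then the step preceding the first such $j$ is active and has level in $(R/2,R]$, which is enough. Otherwise, use that a rest step at least halves $r_j^{1+p}$, while an active step multiplies it by at most $2^{1+p}$. Summing these relations gives

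$$\sum_{j\le k}r_j^{1+p}\le2r_1^{1+p}+2^{2+p}W.$$

By L1), $R^{1+p}\le\tau([n_0,n_1))+\Lambda^{1+p}\sum_{j\le k}r_j^{1+p}$. So again $W\ge cR^{1+p}$ for large $n$.

($\Leftarrow$) Suppose $\Gamma_{R_n}(n)\ge2\delta R_n$ for all large $n$, where $\delta>0$. Put $\beta=\max(0,2q-1)<1$. By (14),

$$\Gamma_R(n)\le(R/r)^\beta\,\Gamma_r(n)\qquad(1\le r\le R). \tag{17}$$

Let $r_j=2^j$ with $j$ large. At the first $n$ with $R_n\ge r_j$ we have $\tau([n_0,n))\le2r_j^{1+p}$, and (17) gives $\Gamma_{r_j}(n)\ge\delta r_j$. Let $n_{j+1}$ be the first index $n$ with $\Gamma_{r_j}(n)\ge\delta r_j$. Then $\tau([n_0,n_{j+1}))\le2r_j^{1+p}$.

A single term of $\Gamma_r$ is at most $\varepsilon_{n_0}+r^\beta=o(r)$. Hence, by (17),

$$\Gamma_{r_j}(n_j)\le2^\beta\,\Gamma_{r_{j-1}}(n_j)\le(2^{\beta-1}\delta+o(1))\,r_j .$$

For large $j$ it follows that $n_j<n_{j+1}$ and $\Gamma_{r_j}([n_j,n_{j+1}))\ge cr_j$. The lower bound in L1) follows from $\Gamma_r(I)\le\varepsilon_{n_0}G(r)\tau(I)$. These intervals therefore form a ladder.

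Finally, let $q=1$ and $\sum a_n^2<\infty$. Then $\Gamma_r(I)=A_1(I)+r\sum_Ia_n^2$, and the last term is $o(r)$ on late intervals. Replacing $\Gamma_r$ by $A_1$ thus does not affect the existence of a ladder. The argument above applies to $A_1$ with $\beta=0$. □

*Proof of Corollary 2:* If (4) holds, then by (14) any ladder would satisfy

$$\Gamma_{r_k}(I_k)\le A_1([n_0,\infty))+r_k\sum_{n\ge n_k}a_n^2=o(r_k).$$

It would have only finitely many active steps, which is impossible.

If (4) fails, then (14) gives $\Gamma_r([m,\infty))=\infty$ for all $r\ge1$ and all $m$. Put $r_k=2^k$, and choose adjacent intervals with $\Gamma_{r_k}(I_k)\ge r_k$ and $\tau(I_k)\ge r_k$. They form a ladder, with $\Lambda=1$, for the force profile

$$h(r)=\min\big(\{1\}\cup\{r_k/\tau(I_k):r_k\le r\}\big).$$

In both cases Theorem 1a) gives the conclusion. □

*The Gaussian example:* Take $n_0=1$. The series $\sum a_ne_n$ converges almost surely, so (KC) holds. The vector $z_n^1$ is centered Gaussian with covariance $s_n$ times the identity, where $s_2=1$ and $s_{n+1}=(1-a_n)^2s_n+a_n^2$. Since $0\le1/a_n-1/a_{n-1}\le1$, induction gives $a_n/2\le s_{n+1}\le a_n$. Hence $W_N=\sum_{n\le N}a_n|z_n^1|$ has mean of order $\sum_{n\le N}n^{-3\gamma/2}$. If $\gamma>2/3$, then $W_\infty<\infty$ almost surely.

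If $\gamma\le2/3$, then $\mathbb EW_N\to\infty$, while Minkowski's inequality gives $\mathbb EW_N^2\le C(\mathbb EW_N)^2$. By the Paley–Zygmund inequality, $W_\infty=\infty$ with positive probability. Changing $e_i$ by a vector $v$ changes each $W_N$ by at most $a_i|v|$. So $\{W_\infty=\infty\}$ is a tail event, and it has probability one. □

*Proof of Proposition 1:* Suppose convergence fails for some $f\in\mathcal F(G,h)$. By Lemma 2, $|x_n|\to\infty$. Since $|x_{n+1}-x_n|=o(|x_n|)$, the sign of $x_n$ is eventually constant. By symmetry, assume $x_n\ge1$ for $n\ge N$. Then B) gives

$$x_n+c_1\sum_{N\le i<n}a_ih(\kappa x_i)\le x_N+S_N-S_n .$$

Thus $S_n\to-\infty$, eventually $x_n\le2|S_n|$, and (5) holds with $\Lambda=2\kappa$.

Conversely, assume (5). Since $a_ne_n\to0$, we may assume by symmetry that $S_n\to-\infty$. Choose $C\ge1$ with $\sum_{i<n}a_ih(\Lambda|S_i|)\le C|S_n|$ for large $n$, and put

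$$f_n=\frac{h(\Lambda|S_n|)}{2C},\qquad x_n=-S_n-\sum_{i<n}a_if_i .$$

Then $x_{n+1}=x_n-a_n(f_n+e_n)$, and $x_n\ge|S_n|/2$ for large $n$. For those $n$ we have $h(2\Lambda x_n)/(2C)\le f_n\le1$. Lemma 5 now gives a function in $\mathcal F(G,h)$ with a divergent trajectory. □
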